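# ONE LABELLED GRAPH SUFFICES TO LEARN OPTIMAL COMMUNITY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many labelled graphs a graph neural network (GNN) needs in order to reach the minimax misclassification rate of the stochastic block model on unseen graphs. Under ordinary training, a small cross-entropy guarantees that rate only if the number of graphs is exponential in the degree. We show that one graph is enough if edges are dropped at random until the degree is a large constant, in both training and prediction, and the predictions are put to a vote. Two results, valid for all permutation-equivariant algorithms, are responsible. First, thinned copies of a single $n$-node graph estimate the population loss uniformly over any class of $\exp(n^{1-\epsilon})$ algorithms, and this size is essentially sharp at logarithmic degree. Second, voting multiplies an algorithm's error exponent by the reciprocal of the retention probability, to leading order.

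## 1 INTRODUCTION

In the stochastic block model (SBM) with degrees of order $d$, the optimal misclassification rate decays exponentially in $d$, with a known exponent (Zhang & Zhou, 2016; Gao et al., 2017; Liu et al., 2026). The algorithms that attain it are designed for the model. Supervised community detection (Chen et al., 2019) instead fits a generic GNN to labelled graphs and applies it to new ones.

The manuscript *Optimal Community Detection with Graphical Neural Networks* (henceforth OCD) studies whether such a learned algorithm can be optimal. Its Theorem 5 states the minimax rate $\exp\{-(1-\epsilon)\tilde nI\}$ on the training set, given more than $\exp\{2\tilde nI\}$ training graphs. For unseen graphs, its Theorem 6 states a rate polynomial in $1/d$, from more than $n$ graphs. Other recent guarantees for trained GNNs also have polynomial rates (Chen et al., 2026a,b). The exponential requirement looks natural, since a training set cannot display failures much rarer than the reciprocal of its size.

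Our remedy uses familiar operations. Rong et al. (2020) drop edges during training, Papp et al. (2021) aggregate dropout runs at test time, and Veitch et al. (2019) define empirical risks by subsampling one graph. The closest theory is the *altitude training* of Wager et al. (2014), and the idea that accuracy on thinned data implies much higher accuracy on full data is theirs. They prove it for linear classifiers on independent Poisson documents, up to an additive normal-approximation error. Here the classifier is arbitrary, the data are one graph, and the target error is exponentially small.

We answer three questions. (i) Does ordinary training need exponentially many graphs? (ii) Can thinned copies of one graph replace independent graphs? (iii) Can accuracy at constant degree be converted into the optimal rate at full degree?

The difficulty is the same in (ii) and (iii). If edges are retained with probability $\delta$, a graph splits into only $1/\delta$ disjoint copies, about $\log n$ in the typical setting. That is too few for a standard uniform convergence argument. The standard analysis of a majority vote over these copies also loses half of the exponent. We overcome both obstacles by using permutation symmetry.

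**Contributions.**

- Without thinning, a network that agrees with a good one on $m$ training graphs can have risk of order $1/m$ (Theorem 1).
- With thinning, one graph has a vanishing generalization gap for invariant classes of log-cardinality up to $n^{1-\epsilon}$ (Theorem 2).
- Voting turns risk $\mathrm e^{-\gamma d_0}$ at degree $d_0$ into risk $\mathrm e^{-(\gamma-O(d_0^{-1/2}))d}$ at degree $d$, for every equivariant algorithm (Theorem 3).
- Hence every cross-entropy minimizer trained on one graph yields a vote with the optimal out-of-sample exponent, up to an arbitrarily small loss (Theorem 4).

**Notations.** Constants $C,c>0$ may change between lines. They depend only on the model constants $K,\pi,a,b$ and the number of GNN operators, never on $d_0$. The numbers $d_0$ and $\epsilon$ stay fixed as $n\to\infty$. Statements hold for large $n$, uniformly over the algorithms and losses concerned. "Polylog" means at most $(\log n)^C$. We write $\mathrm{Poi}(\lambda)$ for the product Poisson law with mean vector $\lambda$, and $\phi(x)=x\log x-x+1$.

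## 2 MODEL AND ALGORITHM

### 2.1 THE SBM SETUP

Fix labels $\sigma\in[K]^n$ with community sizes $n_1,\dots,n_K$, the smallest being $n_{\min}$. The graph $G$ contains each pair $e=\{i,j\}$ independently with probability $p_e$. This equals $p=ad/n$ if $\sigma_i=\sigma_j$, and $q=bd/n$ otherwise. The misclassification rate is
$$\ell_0(\sigma,\hat\sigma)=\min_{\psi}\frac1n\sum_i\mathbb 1\{\hat\sigma_i\ne\psi(\sigma_i)\},$$
where $\psi$ ranges over permutations of $[K]$. Its expectation is the *risk*.

### 2.2 THE GNN FRAMEWORK

We use the architecture of OCD. Let $A$ be the adjacency matrix, $D$ the degree matrix, $J$ the all-ones matrix and $\rho$ the ReLU. A layer maps features $x$ to $[\rho(z),z]$, where $z=\sum_O Ox\theta_O$. Here $O$ ranges over $I,J,D,A$ and boundedly many matrices $\min(1,A^{2^h})$.

The initial features are a column of ones and $\lceil\log^4n\rceil$ columns of independent fair bits. A softmax of $K$ final columns, the logits, gives probabilities $\Psi_{ik}$. Each node receives its most probable label, with ties going to the smallest. The cross-entropy is $\ell_1=-\max_\psi\frac1n\sum_i\log\Psi_{i,\psi(\sigma_i)}$. A misclassified node has probability at most $1/2$ on its true label, so
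$$\ell_0\le(\ell_1\wedge1)/\log2.\tag{1}$$

Let $\mathcal G(M,W,\mathfrak s)$ be the networks with at most $M$ layers, width at most $W$, and at most $\mathfrak s$ nonzero weights, all in $[-1,1]$. A randomized algorithm is *equivariant* if permuting the nodes of its input permutes its output accordingly, in law. Every GNN is equivariant.

### 2.3 A THIN-AND-VOTE SCHEME

Fix $d_0\ge1$ and let $\delta=d_0/d$. A *thinning* $H$ of $G$ keeps each edge independently with probability $\delta$. Marginally, $H$ follows the SBM with $d_0$ in place of $d$.

---

1: **Train.** Draw $m$ thinnings of the one labelled graph, each with fresh initial features. Fit $\theta$ by reducing their average cross-entropy $\hat R(\theta)$.

2: **Run.** Given a new graph, apply the network to $r$ thinnings of it, with $r$ odd and with fresh features each time.

3: **Align.** Take as reference the output whose median $\ell_0$-distance to the $r$ outputs is smallest. Rename the labels of each output to minimize its Hamming distance to the reference.

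4: **Vote.** Give each node its most frequent label. Call the result $\hat\sigma^{\rm vote}$.

**Algorithm 1:** Supervised community detection from one labelled graph.

---

Steps 2–4 can be applied to any algorithm in place of the network.

## 3 THEORETICAL RESULTS

The following assumptions hold throughout.

**Assumption 1.** $K\ge2$ is fixed and $n_k/n\to\pi_k>0$ for every $k$.

**Assumption 2.** $a>b>0$ are fixed, $d\to\infty$ and $d=o(n)$.

The typical setting of OCD is $d=\log n$. Our benchmark is the Chernoff–Hellinger divergence of Abbe & Sandon (2015),
$$\gamma_*=\min_{k\ne l}\max_{0\le u\le1}\{\pi_k\zeta(1-u)+\pi_l\zeta(u)\},\qquad \zeta(u)=ua+(1-u)b-a^ub^{1-u}.$$
The minimax risk over a suitably shrinking neighbourhood of the model is $\exp\{-(1+o(1))\gamma_*d\}$ (Liu et al., 2026, Theorem 4.1).

OCD's target uses $I=-2\log(\sqrt{pq}+\sqrt{(1-p)(1-q)})$, with $\tilde n=n/2$ for $K=2$ and $\tilde n\le n_{\min}$ otherwise. Taking $u=1/2$ shows that $\gamma_*d\ge(1-o(1))\tilde nI$. We always use $r\ge8\gamma_*d$ votes.

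### 3.1 THE COST OF TRAINING WITHOUT THINNING

**Theorem 1.** *Fix $\eta\in(0,1)$. Let $m\le\mathrm e^n$, $W\le n$ and $\theta\in\mathcal G(M,W,\mathfrak s)$. There is a network $\theta'\in\mathcal G(CM,W+C,\mathfrak s+CM)$ with risk at least $c\eta/m$ which, with probability at least $1-\eta$, has the same logits as $\theta$ on all of $m$ independent training graphs.*

**Remark 1.** OCD assumes of the trained network only that its training loss is no larger than that of a reference network. In a class with room for $\theta'$, such an assumption can guarantee risk $\mathrm e^{-\gamma d}$ only if $m\ge c\,\mathrm e^{\gamma d}$. This limits what a small training loss certifies. It does not concern model-based algorithms, which need no training data.

### 3.2 GENERALIZATION FROM ONE GRAPH

Call a function of a graph *invariant* if it is unchanged by node permutations that preserve $\sigma$. Write $\mathcal Df(G)=\mathbb E[f(H)\mid G]$ for its average over the thinnings of $G$.

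**Theorem 2.** *(i) Let $\epsilon\in(0,1)$, and let $\mathcal L$ be a family of invariant $[0,1]$-valued functions with $\log|\mathcal L|\le n^{1-\epsilon}$. Then*
$$\mathbb E\max_{f\in\mathcal L}|\mathcal Df(G)-\mathbb Ef(H)|\le C(\sqrt\delta+n^{-\epsilon/2}).$$
*(ii) If $d\le\sqrt n$ and $d_0\ge12/b$, there is a family of invariant $[0,1]$-valued functions with $\log|\mathcal L|\le Cnd\log n$ for which the left side tends to $1$.*

**Remark 2.** For $d=n^{o(1)}$, one graph therefore supports classes of log-cardinality $n^{1-\epsilon}$, but not $n^{1+\epsilon}$. Below this threshold, the bound does not depend on the size of the class.

### 3.3 VOTING MULTIPLIES THE ERROR EXPONENT

**Theorem 3.** *Let $0<\gamma\le\gamma_*$. If an equivariant algorithm has risk at most $\mathrm e^{-\gamma d_0}$ on $H$, then its vote on $G$ satisfies*
$$\mathbb E\,\ell_0(\sigma,\hat\sigma^{\rm vote})\le\exp\{-(\gamma-C/\sqrt{d_0})\,d\}.\tag{2}$$

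**Remark 3.** The algorithm need not be local, monotone or stable, and it may fail completely on some graphs. The proofs of Theorems 2 and 3 apply unchanged to any fixed positive block connectivity matrix.

### 3.4 THE OUT-OF-SAMPLE MISCLASSIFICATION RATE

**Theorem 4.** *Let $W\le n$, $\mathfrak sM\le n^{1-\epsilon}$ and $m\gg\mathfrak sM\log n$. With probability $1-o(1)$ over the training graph and step 1, the following hold for the risk on an independent graph from the same SBM.*

*(i) For every $\gamma\in(0,\gamma_*]$, every $\theta\in\mathcal G(M,W,\mathfrak s)$ with $\hat R(\theta)\le\mathrm e^{-\gamma d_0}$ satisfies (2).*

*(ii) Suppose also that $d_0\ge C$ and $M,W,\mathfrak s\ge(\log n)^C$. Then the class contains a fixed network $\theta_*$ such that every $\theta$ in the class with $\hat R(\theta)\le\hat R(\theta_*)$ satisfies (2) with $\gamma=\gamma_*$. In particular, every empirical risk minimizer does.*

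**Remark 4.** For any $\epsilon'>0$, a large constant $d_0$ thus gives out-of-sample risk at most $\exp\{-(1-\epsilon')\tilde nI\}$. When $d=\log n$, it gives exact recovery whenever $\gamma_*>1$, which is the threshold of Abbe & Sandon (2015).

**Remark 5.** The network sees only the law of $H$. It can therefore be reused at any other degree $d'$ allowed by Assumption 2, by thinning at rate $d_0/d'$.

## 4 CONCLUSION

A constant training loss, measured on thinnings of one graph, certifies an exponentially small risk for the vote on new graphs. The best such certificate has the optimal exponent as $d_0\to\infty$.

The results are asymptotic, and we report no experiments. As in OCD, we do not show that gradient descent reaches a small training loss. We also require the training and test graphs to have the same community sizes. Extending the argument to varying sizes and to degree-corrected models remains open.

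## A PROOF OF THEOREM 1

Let $N$ be the number of edges of $G$, so $\mathbb EN\asymp nd$. For integers $0\le y\le2\mathbb EN$, adding one edge gives
$$(y+1)\mathbb P(N=y+1)=\mathbb E\Big[\mathbb 1\{N=y\}\sum_{e\notin G}\frac{p_e}{1-p_e}\Big]\ge(\mathbb EN-yp)\,\mathbb P(N=y).$$
Hence $\mathbb P(N=y+1)\ge\mathbb P(N=y)/3$, and so $\mathbb P(N\ge y+1)\ge\mathbb P(N\ge y)/4$.

Let $x$ be the least integer with $\mathbb P(N\ge x)\le\eta/m$. Since $\mathbb P(N\ge2\mathbb EN)\le\mathrm e^{-cnd}$, we have $x-1\le2\mathbb EN$. Therefore $\mathbb P(N\ge x)\ge\eta/(4m)$.

Each layer enlarges the maximum entry by a factor at most $CnW$, so the logits of $\theta$ are bounded by $n^{3M}$. Using $A$ and $J$, a bounded number of layers compute the constant column $\rho(N-x+1)$. Apply $J$ to it $3M+1$ times and add the result to the first logit. This defines $\theta'$.

If $N<x$, nothing changes, and this holds for all $m$ training graphs with probability at least $1-\eta$. If $N\ge x$, every node gets label $1$, so $\ell_0\ge n_{\min}/n$. $\square$

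## B PROOF OF THEOREM 2

**Expansion.** We use signed subgraph counts (Janson, 1994). Similar sums over unlabelled graphs occur in work on testing graph correlation (Mao et al., 2024; Ding et al., 2023). Because our functions are bounded, we can use $L^1$ norms, and this lets the expansion run to nearly linear degree.

For a set $F$ of pairs, let
$$\chi_F^G=\prod_{e\in F}\frac{G_e-p_e}{\sqrt{p_e(1-p_e)}}.$$
Define $\chi_F^H$ likewise, with $\delta p_e$ in place of $p_e$.

A *type* $\mathsf F$ is an orbit of such sets under the permutations preserving $\sigma$. It is determined by an unlabelled $K$-coloured graph without isolated vertices. Let $t(\mathsf F)$ be its number of edges and $|\mathsf F|$ the size of the orbit. For either graph, the functions $\Phi_{\mathsf F}=|\mathsf F|^{-1/2}\sum_{F\in\mathsf F}\chi_F$ form an orthonormal basis of the invariant functions.

Since $\mathbb E[H_e-\delta p_e\mid G]=\delta(G_e-p_e)$, we have $\mathcal D\Phi^H_{\mathsf F}=\varrho_{\mathsf F}\Phi^G_{\mathsf F}$ with $0\le\varrho_{\mathsf F}\le\delta^{t(\mathsf F)/2}$. Thus
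$$\mathcal Df-\mathbb Ef=\sum_{\mathsf F\ne\emptyset}\varrho_{\mathsf F}\hat f_{\mathsf F}\Phi_{\mathsf F}^G,\qquad \sum_{\mathsf F}\hat f_{\mathsf F}^2\le1,\qquad|\hat f_{\mathsf F}|\le\|\Phi^H_{\mathsf F}\|_1.$$

Put $S=\lceil n^{1-\epsilon}\rceil$. The part with $t(\mathsf F)>S$ has second moment at most $\delta^S$. The expected maximum of its absolute value over $\mathcal L$ is therefore at most $(|\mathcal L|\delta^S)^{1/2}\le(\mathrm e\delta)^{S/2}\le C\sqrt\delta$.

For all $f$ simultaneously, the remaining part is bounded by
$$\Delta=\sum_{1\le t(\mathsf F)\le S}\delta^{t(\mathsf F)/2}\|\Phi_{\mathsf F}^H\|_1|\Phi^G_{\mathsf F}|.$$
To bound $\mathbb E\Delta$, split each type in two. Its *core* $\mathsf C$ consists of the components with more edges than vertices. The other components form its *rest* $\mathsf R$.

**Lemma 5.** *With $t=t(\mathsf C)$,*
$$\delta^{t(\mathsf F)/2}\|\Phi^H_{\mathsf F}\|_1\|\Phi^G_{\mathsf F}\|_1\le\delta^{t(\mathsf R)/2}\min\{\delta^{t/2},\ |\mathsf C|(4ad_0/n)^t\}.$$

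*Proof.* Both norms are at most $1$, which gives the first bound.

Each member of $\mathsf F$ is uniquely a vertex-disjoint union of some $F_1\in\mathsf C$ and some $F_2\in\mathsf R$. Every $F_1$ has the same number $N$ of completions $F_2$, so $|\mathsf F|=|\mathsf C|N$. The sum of $\chi_{F_2}$ over these completions is independent of $\chi_{F_1}$ and has $L^2$ norm $\sqrt N$. Also $\|\chi^G_{F_1}\|_1\le(4p)^{t/2}$. Hence
$$\|\Phi^G_{\mathsf F}\|_1\le|\mathsf C|^{1/2}(4p)^{t/2}.$$
The same holds for $H$ with $\delta p$ in place of $p$. Multiply the two bounds and use $\delta p=ad_0/n$. $\square$

**Lemma 6.** *Let $1\le t\le S$. There are at most $C^t$ rests with $t$ edges. For $j\ge1$, there are at most $C^tS^j$ cores with $t$ edges and $v=t-j$ vertices, and their orbit sizes sum to at most $C^tn^vS^j$.*

*Proof.* Consider first a connected type with $t$ edges and $v$ vertices. It has $w=t-v+1$ edges outside a spanning tree. Cutting each of them into two pendant edges gives a tree with $t+w\le2t$ edges.

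The type is recovered from this tree, a marking of each vertex as a colour or a cut end, and a pairing of the cut ends. This allows at most $16^t(K+1)^{2t+1}(2t)^w$ choices, which is at most $C^tS^{\max(t-v,0)}$.

For a general type, there are at most $C^t$ ways to distribute the numbers of edges and vertices among the components. Multiplying over components proves the first two claims.

For the last claim, $v<t$ implies that the number of labelled graphs is at most
$$\binom nv\binom{\binom v2}{t}\le\Big(\frac{3n}v\Big)^v\Big(\frac{3v}2\Big)^t\le5^tn^vS^j.\qquad\square$$

**Proof of (i).** Let $\Sigma_{t,j}$ be the sum of the minimum in Lemma 5 over cores with $t\le S$ edges and $t-j$ vertices. By Lemma 6,
$$\Sigma_{t,j}\le\min\{(C\sqrt\delta)^tS^j,\ (Cd_0)^t(S/n)^j\}.$$
The geometric mean with weights $\epsilon/2$ and $1-\epsilon/2$ gives
$$\Sigma_{t,j}\le(Cd_0\delta^{\epsilon/4})^t(2n^{-\epsilon/2})^j.$$
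As $\delta\to0$, the sum over $t,j\ge1$ is at most $4n^{-\epsilon/2}$ for large $n$. The sum of $\delta^{t(\mathsf R)/2}$ over rests, including the empty one, is at most $1+C\sqrt\delta$. Therefore
$$\mathbb E\Delta\le(1+C\sqrt\delta)(1+4n^{-\epsilon/2})-1.\qquad\square$$

**Proof of (ii).** For each graph $G_0$ with at most $adn$ edges, let $f_{G_0}(H)$ indicate that $H$ is contained in some permuted copy of $G_0$. This family has the stated size. With probability $1-o(1)$, $G$ is one of the graphs $G_0$, and then $\mathcal Df_G(G)=1$.

Now fix $G_0$ and put $j=\lceil bd_0n/4\rceil\ge3n$. The graph $H$ has at least $j$ edges with probability $1-o(1)$. Hence, uniformly in $G_0$,
$$\mathbb Ef_{G_0}(H)\le o(1)+n!\binom{\lfloor adn\rfloor}{j}\Big(\frac{ad_0}n\Big)^j\le o(1)+n^n\Big(\frac{Cd}n\Big)^{j}=o(1).\qquad\square$$

## C PROOF OF THEOREM 3

The theorem will follow from a large deviation bound for a single node.

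**Proposition 7.** *Fix a node $i$. Let $f$ be $[0,1]$-valued and unchanged by the permutations that preserve $\sigma$ and fix $i$. If $\mathbb Ef(H)\le C\mathrm e^{-\gamma d_0}$ with $0<\gamma\le\gamma_*$, then*
$$\mathbb P(\mathcal Df(G)\ge1/4)\le\exp\{-(\gamma-C'/\sqrt{d_0})d\}.$$

**Poisson representation.** Let $T=1/\delta$, and let $X_t(e)$ be independent Poisson processes with rates $\lambda_e=-\log(1-\delta p_e)$. Bernoulli's inequality gives $T_e:=-\log(1-p_e)/\lambda_e\ge T$. The variables
$$H_e=X_1(e)\wedge1,\qquad G_e=X_{T_e}(e)\wedge1$$
have exactly the joint law of a thinning and its parent graph.

Regard $f$ as a function of $X_1$, and set $F=\mathbb E[f(X_1)\mid X_T]$. Given $X_T$, the vector $X_1$ is independent of $G$, so $\mathcal Df=\mathbb E[F\mid G]$. If $\mathcal Df\ge1/4$, then $\mathbb P(F\ge1/8\mid G)\ge1/8$. Thus
$$\mathbb P(\mathcal Df\ge1/4)\le8\,\mathbb P(F\ge1/8).\tag{3}$$

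Let $\mathfrak A$ be the product of the alternating groups on the communities, with $i$ removed. It has at most $C$ orbits $o$ on pairs of nodes, and $\lambda$ is constant on each. Every orbit satisfies $\Lambda_o:=\sum_{e\in o}\lambda_e\ge cd_0$.

Let $\bar f$ be the conditional expectation of $f(X_1)$ given the orbit totals of $X_1$, and let $f^\circ=f-\bar f$. Correspondingly, $F=\bar F+F^\circ$. We show that $F^\circ$ is negligible at every exponential scale, and then treat $\bar F$ directly.

For $g\ge0$, write $\mathrm{cost}(g)=\sum_e\lambda_e\phi(g_e)$. This is the Kullback–Leibler divergence of $\mathrm{Poi}(\lambda g)$ from $\mathrm{Poi}(\lambda)$.

**Lemma 8.** *For fixed $B$, $\mathbb E_{\mathrm{Poi}(\lambda g)}f^\circ\to0$ uniformly over $f$ and over $g$ with $\mathrm{cost}(g)\le B$.*

*Proof.* Fix $R>\mathrm e$, and replace every $g_e>R$ by $1$. This changes the law by at most $\sum_{g_e>R}\lambda_eg_e\le B/(\log R-1)$ in total variation. Since $R$ is arbitrary, it suffices to treat $g\le R$.

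Put $u=g-1$ and $\langle u,u'\rangle=\sum_e\lambda_eu_eu'_e$. As $\phi''\ge1/R$ on $(0,R]$, we have $\|u\|^2\le2RB$. The likelihood ratios $L_u(y)=\prod_e(1+u_e)^{y_e}\mathrm e^{-\lambda_eu_e}$ satisfy $\mathbb EL_uL_{u'}=\mathrm e^{\langle u,u'\rangle}$.

Let $\omega$ be uniform in $\mathfrak A$, and write $u=\bar u+u^\circ$ with $\bar u=\mathbb E_\omega\,\omega u$. The ratio $L_{\bar u}$ depends only on the orbit totals, so $\mathbb EL_{\bar u}f^\circ=0$. Since $f^\circ$ is unchanged by $\mathfrak A$ and $|f^\circ|\le1$,
$$|\mathbb EL_uf^\circ|^2\le\|\mathbb E_\omega L_{\omega u}-L_{\bar u}\|_2^2=\mathrm e^{\|\bar u\|^2}\big(\mathbb E_\omega\mathrm e^{\langle u^\circ,\omega u^\circ\rangle}-1\big)\le\mathrm e^{2RB}\,\mathbb E_\omega|\langle u^\circ,\omega u^\circ\rangle|.$$

We bound the last factor by quasirandomness (Gowers, 2008). Every nontrivial irreducible representation $\varsigma$ of $\mathfrak A$ has dimension at least $n_{\min}-2$. Since $u^\circ$ has no invariant part, its isotypic decomposition gives
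$$\langle u^\circ,\omega u^\circ\rangle=\sum_{\varsigma\ \rm nontrivial}\mathrm{tr}(\varsigma(\omega)U_\varsigma),$$
where the $U_\varsigma$ are positive semidefinite with total trace $\|u^\circ\|^2$. By Schur orthogonality, the second moment of this sum is
$$\sum_\varsigma\frac{\|U_\varsigma\|_F^2}{\dim\varsigma}\le\frac{(2RB)^2}{n_{\min}-2}\to0.\qquad\square$$

**Lemma 9.** *For every fixed $B>0$, $\mathbb P(F^\circ\ge1/16)\le\exp\{-BT/16+o(T)\}$.*

*Proof.* We tilt the law of $X_T$ and show that its thinning is close to a mixture of Poisson laws. The process below is the one used by Klartag & Lehec (2019). Conditioning until a measure is nearly a product follows Raghavendra & Tan (2012) and Eldan (2018).

Let $\mu$ have density $w(X_T)=\mathrm e^{BTF^\circ}/\mathbb E\mathrm e^{BTF^\circ}$. Since $\mathbb EF^\circ=0$ and $|F^\circ|\le1$, we have $0\le\mathbb E_\mu\log w\le BT$. The left inequality says that
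$$\log\mathbb E\mathrm e^{BTF^\circ}\le BT\,\mathbb E_\mu F^\circ.$$
By Markov's inequality, it suffices to show that $\mathbb E_\mu F^\circ\to0$.

For $0\le t\le T$, define
$$w_t(x)=\mathbb Ew(x+X_{T-t}),\qquad g_t(e)=\frac{w_t(X_t+\mathbb 1_e)}{w_t(X_t)},\qquad\mathcal K(t)=\mathbb E_\mu\log w_t(X_t).$$
The function $w$ is bounded above and away from zero, and $\partial_tw_t(x)=-\sum_e\lambda_e[w_t(x+\mathbb 1_e)-w_t(x)]$. Differentiating $\mathcal K(t)=\mathbb E[(w_t\log w_t)(X_t)]$ therefore gives
$$\mathcal K'(t)=\mathbb E_\mu\mathrm{cost}(g_t).$$
Each $w_t(X_t+\mathbb 1_e)$ is a $\mathbb P$-martingale, so $g_t(e)$ is a $\mu$-martingale. By convexity of $\phi$, the nonnegative function $\mathcal K'$ is nondecreasing.

From $\mathcal K(0)=0$ and $\mathcal K(T)\le BT$ we get $\mathcal K'(T/2)\le2B$. Hence some integer $0\le t\le T/2-1$ satisfies
$$\mathcal K'(t)\le2B,\qquad\mathcal K'(t+1)-\mathcal K'(t)\le8B/T.\tag{4}$$

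Let $\nu$ be the law under $\mu$ of $Y=X_{t+1}-X_t$ given $X_t$. Its density with respect to $\mathrm{Poi}(\lambda)$ is $w_{t+1}(X_t+y)/w_t(X_t)$. The Poisson identity $\mathbb E[Y_e\,\varphi(Y)]=\lambda_e\mathbb E\varphi(Y+\mathbb 1_e)$ shows that $\nu$ has mean $\lambda g_t$. The log-likelihood ratio between two Poisson laws is affine in $y$, so
$$\mathrm{KL}(\nu\,\|\,\mathrm{Poi}(\lambda g_t))=\mathrm{KL}(\nu\,\|\,\mathrm{Poi}(\lambda))-\mathrm{cost}(g_t).$$
The $\mu$-mean of the right side is $\mathcal K(t+1)-\mathcal K(t)-\mathcal K'(t)$, which is at most $8B/T$ by (4).

The pairs $(Y,X_T)$ and $(X_1,X_T)$ have the same law. Pinsker's inequality now gives
$$\mathbb E_\mu F^\circ=\mathbb E_\mu f^\circ(Y)=\mathbb E_\mu\mathbb E_{\mathrm{Poi}(\lambda g_t)}f^\circ+O(\sqrt{B/T}).$$
By (4), $\mu(\mathrm{cost}(g_t)>B')\le2B/B'$ for every $B'$. Apply Lemma 8 with $B'$, and then let $B'\to\infty$. $\square$

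**Lemma 10.** *$\mathbb P(\bar F\ge1/16)\le\exp\{-T(\gamma d_0-C\sqrt{d_0})+o(T)\}$.*

*Proof.* Let $N_o$ be the orbit totals of $X_T$. Put $g_o=N_o/(T\Lambda_o)$ and $\Xi=\sum_o\Lambda_o\phi(g_o)$.

Given $X_T$, the orbit totals of $X_1$ are independent $\mathrm{Bin}(N_o,\delta)$ variables. Each is within total variation $\delta$ of $\mathrm{Poi}(\delta N_o)$ (Barbour & Hall, 1984). So $\bar F\ge1/16$ implies $\mathbb E_Q\bar f\ge1/20$, where $Q=\bigotimes_o\mathrm{Poi}(\Lambda_og_o)$.

We claim that this forces $\Xi\ge\gamma d_0-C\sqrt{d_0}$. We may assume $\Xi\le\gamma d_0$. Then $\Lambda_o\ge cd_0$ gives $g_o\le C$. Under $Q$, the log-likelihood ratio against $\bigotimes_o\mathrm{Poi}(\Lambda_o)$ has mean $\Xi$ and variance
$$\sum_o\Lambda_og_o\log^2g_o\le C\Xi\le Cd_0.$$
By Chebyshev's inequality, it exceeds $\Xi+C\sqrt{d_0}$ with probability at most $1/40$. Therefore $1/40\le\mathrm e^{\Xi+C\sqrt{d_0}}\,\mathbb E\bar f$, and the claim follows from $\mathbb E\bar f\le C\mathrm e^{-\gamma d_0}$.

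The variables $\xi_o=T\Lambda_o\phi(g_o)$ are independent, and the Poisson Chernoff bound gives $\mathbb P(\xi_o\ge x)\le2\mathrm e^{-x}$. Thus $\mathbb E\mathrm e^{(1-1/T)\xi_o}\le2T$, and $\mathbb P(\Xi\ge x)\le(2T)^C\mathrm e^{-(T-1)x}$. $\square$

**Proof of Proposition 7.** Combine (3), Lemma 10 and Lemma 9 with $B=16\gamma_*d_0$. Since $Td_0=d$ and $d_0$ is fixed, the $o(T)$ terms are absorbed by enlarging $C'$. $\square$

**Proof of Theorem 3.** Let $\kappa=n_{\min}/(10n)$. Two distinct renamings of $\sigma$ differ on at least $20\kappa n$ nodes. So an output with $\ell_0\le\kappa$ has a unique best renaming, and no other renaming brings it within Hamming distance $7\kappa n$ of $\sigma$.

Call a run *good for $i$* if $\ell_0\le\kappa$ and its best renaming labels $i$ correctly. Let $f_i(H)$ be the probability that a run on $H$ is not good for $i$. Then
$$\frac1n\sum_i\mathbb Ef_i\le(1+1/\kappa)\mathrm e^{-\gamma d_0}.$$
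By equivariance, $\mathbb Ef_i$ is constant on each community, so $\mathbb Ef_i\le C\mathrm e^{-\gamma d_0}$. Equivariance also gives $f_i$ the symmetry required in Proposition 7.

Suppose that more than half of the runs are good for $i$. Each of them has median distance at most $2\kappa$, and hence so does the reference. The reference is then within $2\kappa$ of a good run, and so within $3\kappa$ of $\sigma$.

Give the reference its best renaming, which does not depend on $i$. After alignment, a good run is within Hamming distance $4\kappa n$ of the reference, and so within $7\kappa n$ of $\sigma$. It therefore carries its best renaming, and the vote labels $i$ correctly.

Given $G$, the runs are independent. Hoeffding's inequality yields
$$\mathbb E\,\ell_0(\sigma,\hat\sigma^{\rm vote})\le\max_i\mathbb P(\mathcal Df_i\ge1/4)+\mathrm e^{-r/8}.$$
Proposition 7 and $r\ge8\gamma_*d$ complete the proof. $\square$

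## D PROOF OF THEOREM 4

**Proof of (i).** In the maximum norm, the logits are Lipschitz in the weights with constant $M(CnW)^M$, and $\ell_1$ is $2$-Lipschitz in the logits. Choose the architecture and the nonzero positions, and then discretize the weights. This gives a subclass of log-cardinality at most $C\mathfrak sM\log n\le n^{1-\epsilon/2}$ that approximates every network's loss within $1/n$ on every input.

For each network, the average of $\ell_1\wedge1$ over the initial features is an invariant function of $H$. Apply Theorem 2(i) to the subclass. Then apply Hoeffding's inequality and a union bound to the $m$ copies, conditionally on the training graph. With probability $1-o(1)$,
$$\mathbb E[\ell_1\wedge1]\le\hat R(\theta)+o(1)\quad\text{for all }\theta\in\mathcal G(M,W,\mathfrak s),$$
where the expectation is over a fresh $H$ and fresh features.

If $\hat R(\theta)\le\mathrm e^{-\gamma d_0}$, then (1) bounds the risk on $H$ by $2\mathrm e^{-\gamma d_0}$. Apply Theorem 3 with $\gamma-(\log2)/d_0$. If that number is not positive, (2) is trivial. $\square$

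Part (ii) needs a network that works at constant degree. The algorithm it implements is a standard combination of trimmed spectral clustering (Chin et al., 2015; Lei & Rinaldo, 2015) and sample splitting (Lei & Zhu, 2017).

**Lemma 11.** *For $d_0\ge C$, there is a GNN $\theta_*$ of polylog size with $\ell_1\le Cd_0$ on every input and $\mathbb E\ell_1\le Cd_0\mathrm e^{-\gamma_*d_0}$ on $H$.*

*Proof.* **Simulation.** Consider a procedure with polylog many rounds. In each round, every node applies the same polylog-size Boolean circuit to its bits and outputs some nonnegative integers in binary. It then receives their sums over its neighbours and over all nodes.

A GNN of polylog size, with weights in $[-1,1]$, executes such a procedure exactly:

- AND and NOT are $\rho(x+y-1)$ and $1-x$.
- A column is doubled by copying and adding, so bits convert to integers.
- For an integer $0\le x<2^{j+1}$, the leading bit is $\rho(x-2^j+1)-\rho(x-2^j)$, so integers convert to bits.
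- The operators $A$ and $J$ form the two sums.

Signed integers are stored as differences. It remains to describe the procedure. Write $p_0=\delta p$ and $q_0=\delta q$.

**Spectral routine.** Let $U$ be a set of nodes, chosen independently of $H$, that contains at least a third of each community. Nodes outside $U$ send zeros. In the subgraph induced on $U$, delete the edges at nodes of degree at least $20|U|p_0$, and call the resulting adjacency matrix $A'$.

With probability $1-o(1)$, $A'$ is within $C\sqrt{d_0}$ of the expected untrimmed adjacency matrix in spectral norm (Chin et al., 2015, Lemma 12; see Zhang, 2024, Lemma 2). After adding $p_0I$, that expectation has rank $K$. Its range is spanned by the community indicators, and its nonzero eigenvalues are at least $cd_0$. So for $d_0\ge C$, the top $K$ eigenvalues of $A'$ exceed twice the absolute values of all the others. Let $V$ hold their eigenvectors.

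Compute $Y=(A')^{\lceil\log^2n\rceil}\Omega$, where $\Omega$ has $K$ columns of independent entries, uniform on $\{1,\dots,4^{\lceil\log_2n\rceil}\}$. Every unit vector has a coordinate of size at least $n^{-1/2}$. Its inner product with a column of $\Omega$ therefore lies in $[-1,1]$ with probability $O(n^{-3/2})$.

Consequently, with probability $1-o(1)$, each column of $V^\top\Omega$ is at distance at least $1$ from the span of the others. The smallest singular value of $V^\top\Omega$ is then at least $K^{-1/2}$. As $\|\Omega\|_2\le n^3$, the angle between the column spaces of $Y$ and $V$ tends to zero.

Let $Q$ be an orthonormal basis of the column space of $Y$. The Davis–Kahan theorem gives $\|Q-Q_*\|_F^2\le C/d_0$ for some orthonormal basis $Q_*$ of the span of the community indicators. The rows of $Q_*$ take $K$ values, at least $2/\sqrt n$ apart. The basis $Q$ need not be computed, because
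$$\det(Y^\top Y)\,\|Q_i-Q_j\|^2=(Y_i-Y_j)\,\mathrm{adj}(Y^\top Y)\,(Y_i-Y_j)^\top$$
is an integer with polylog many bits, and $Y^\top Y$ is a sum over all nodes.

Next run $\lceil\log^2n\rceil$ trials with $K$ slots each. Every node of $U$ volunteers for each slot with probability $2^{-\lceil\log_2n\rceil}$. A trial is valid if every slot has exactly one volunteer. Global sums then broadcast the volunteers' rows, which serve as centres. Keep the valid trial with the smallest $k$-means cost for the rows of $Q$, and assign every node to its nearest centre.

With probability at least $c$, a trial is valid and picks from each community a node with $\|Q_i-Q_{*i}\|^2\le C/(d_0n)$. So the retained cost is at most $C/d_0$ with probability $1-o(1)$.

It follows that all but $Cn/d_0$ nodes have their centre at distance less than $1/\sqrt n$ from their row of $Q_*$. Every community contains such a node, and there are only $K$ centres. Hence these nodes are labelled correctly up to a renaming.

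**Refinement.** Assign the nodes at random to $2^{\lceil\log_2d_0\rceil}$ folds. Run the spectral routine on all nodes and on the complement of each fold. Match the label names of each latter run to the full run, using their confusion matrix. With probability $1-o(1)$, all runs succeed and all matches are correct.

For a given fold, let $\hat C_k$ be the clusters found in its complement. They have sizes $\hat n_k=(\pi_k+O(1/d_0))n$. Give each node $i$ of the fold the label $k$ that maximizes
$$\sum_{j\in\hat C_k}H_{ij}-\tau\hat n_k,\qquad\tau=\frac{p_0-q_0}{\log(a/b)}.$$
Rounding $\tau$ to precision $n^{-2}$ changes the bound below by a factor $1+o(1)$.

The edges at $i$ are independent of these clusters. Let $\sigma_i=k$, $u\in[0,1]$ and $z=u\log(a/b)$. By Chernoff's bound, a rival label $l$ scores at least as high as $k$ with probability at most
$$\exp\Big\{z\tau(\hat n_k-\hat n_l)+\sum_{j\in\hat C_l}\delta p_{ij}(\mathrm e^z-1)+\sum_{j\in\hat C_k}\delta p_{ij}(\mathrm e^{-z}-1)\Big\}.$$
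If the clusters had no errors, the exponent would be $-(d_0/n)[\hat n_k\zeta(1-u)+\hat n_l\zeta(u)]$. Their $Cn/d_0$ errors change it by at most $C$. Optimizing over $u$ and summing over $l$ gives risk at most $C\mathrm e^{-\gamma_*d_0}+o(1)$.

Finally, output the logit $\gamma_*d_0$ for the chosen label and $0$ for the others. A correctly labelled node contributes at most $K\mathrm e^{-\gamma_*d_0}$ to the cross-entropy, and any node contributes at most $\gamma_*d_0+\log K$. $\square$

**Proof of (ii).** The loss of $\theta_*$ is bounded by a constant independent of $n$. Theorem 2(i), applied to a single function, and Hoeffding's inequality give $\hat R(\theta_*)\le Cd_0\mathrm e^{-\gamma_*d_0}$ with probability $1-o(1)$. Apply part (i) with $\gamma=\gamma_*-\log(Cd_0)/d_0$, and absorb the correction into $C/\sqrt{d_0}$. $\square$
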